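# The Observation-Rank Theorem: How Many Feedback Channels Identify a Welfare Order

Claude

*Autonomous unpublished manuscript*

**Abstract**

In reinforcement learning from world feedback, policies are compared through a cone of $d$-dimensional consequence differences, and feedback channels are linear measurements of these differences. Exact identification of a pointed order needs $d$ channels. We determine how far this number can fall when channels may be random and adaptive, the label may be wrong with probability $1/3$, and comparisons within margin $\gamma$ of the cone boundary are excused. For *every* welfare cone, passive designs need $\Omega(\min\{d,\gamma^{-2}\})$ channels and active designs need
$$\Omega\big(\min\{d,\ \sqrt{d/\gamma},\ \gamma^{-2}\}\big)$$
channels, with absolute constants. The Lorentz order attains the first bound. The better of the Lorentz and Loewner orders attains the second, up to one logarithmic factor in the middle term. The same lower bounds hold for approximating an arbitrary norm from linear measurements. Thus the Euclidean norm is, up to constants, the easiest norm to sketch, but it ceases to be the easiest once measurements are adaptive. We also show that Krylov iteration tests positive semidefiniteness optimally, up to logarithms, among all adaptive linear measurement schemes. The main tool is a Gaussian position of a convex body in which every section of small codimension has controlled measure.

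## 1 Introduction

Feedback from the world arrives through instruments, each reporting a scalar summary of what a policy did. Welfare may depend on many more quantities than can be instrumented. Saravanan [2026] models this situation by assigning each policy a consequence vector $c^\pi$ and ordering policies by a cone:
$$\pi\succeq\pi'\quad\Longleftrightarrow\quad c^\pi-c^{\pi'}\in C.$$
That paper proves that a linear feedback operator identifies a polyhedral order exactly when its row space contains every facet normal. The facet normals of a pointed cone span the whole space. The criterion therefore asks for an injective operator: the order is identified only when the consequence differences themselves are.

This leaves open whether a welfare comparison can be much cheaper than a full measurement, and Saravanan names active query design as a direction for further work. There are reasons to expect savings. The desired answer is one bit. Random projections estimate Euclidean length with a number of channels independent of the dimension. An adaptive experimenter can move toward a violated constraint without inspecting the others. Some cone might even behave like a shallow decision tree, in which a few coarse measurements reveal the only fine measurement that matters.

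We determine the limit of all such savings. There are three contributions. First, we prove an *observation-rank theorem*, which bounds the number of channels from below for every cone, in terms of dimension and margin alone. It assumes no symmetry, smoothness, or polyhedral structure. Second, we show that the bounds are attained throughout the parameter range, up to one logarithm. A sublinear number of channels first becomes possible around margin $d^{-1/2}$ for passive designs and around $d^{-1}$ for active designs. Third, we determine the active complexity of the Loewner order at every margin below an absolute constant, up to logarithms.

The closest earlier work concerns sketching and matrix queries. Sharp accuracy-dependent lower bounds are known for particular norms, beginning with frequency moments [Woodruff, 2004]. There are also sketching bounds for matrix norms [Li and Woodruff, 2016] and symmetric norms [Błasiok et al., 2017]. For general norms, Andoni et al. [2018] relate small sketches to low-distortion embeddings. Dvoretzky's theorem transfers the Euclidean $\gamma^{-2}$ bound to any norm, but only when $d$ is at least exponential in $\gamma^{-2}$. Compression of cone comparisons by removing directions of indifference is studied in [DRCO, 2026].

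On the adaptive side, Simchowitz et al. [2018] and Braverman et al. [2020] prove eigenvalue lower bounds for matrix–vector products. Needell et al. [2022] study semidefiniteness testing with matrix–vector and bilinear queries, and Kacham and Woodruff [2023] trade rounds against general linear measurements in matrix recovery. To our knowledge, neither of our universal bounds was known, nor was the near-optimal dependence on the margin for eigenvalues under general adaptive linear measurements. The matching algorithms are classical.

Section 2 defines the model, Section 3 gives the universal lower bounds, Section 4 shows that they are attained, and Section 5 treats the Loewner order. Proofs sketched in the main text are given in full in the appendices.

## 2 Framework: welfare scores, margins, and feedback designs

We identify the span of attainable consequence differences with $\mathbb R^d$. A *welfare order* is a pair $(C,u)$, where $C\subset\mathbb R^d$ is a closed, pointed, convex cone and $u\in\operatorname{int}C$ is a unit of improvement. Put
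$$S:=\{w:\ w^\top u=1,\ \ w^\top v\ge0\text{ for all }v\in C\}.$$
This set is compact. It defines a welfare score and a norm,
$$\lambda(z):=\min_{w\in S}w^\top z,\qquad \|z\|:=\max_{w\in S}|w^\top z|.$$
Then $z\in C$ if and only if $\lambda(z)\ge0$, and the unit ball is the order interval $\Delta:=(C-u)\cap(u-C)$. For $0<\gamma\le1$, the margin class is
$$\mathcal D_\gamma:=\{z\in\Delta:\ |\lambda(z)|\ge\gamma\}.$$
For a polyhedral cone with facet normals scaled to $w_j^\top u=1$, this is the margin class of Saravanan [2026] on the difference set $\Delta$.

**Definition 2.1 (Feedback designs and observation rank).** An *active design with $k$ channels* draws a random seed. For $j=1,\dots,k$ it chooses $a_j\in\mathbb R^d$, measurably in the seed and the earlier answers, and observes $a_j^\top z$ exactly. It then accepts or rejects. The design is *passive* if the channels depend on the seed only.

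The *observation rank* $q_{\rm act}(C,u,\gamma)$ is the least $k$ for which some active design decides whether $z\in C$, with probability at least $2/3$ for each $z\in\mathcal D_\gamma$. The passive rank $q_{\rm pas}(C,u,\gamma)$ is defined likewise.

Clearly $1\le q_{\rm act}\le q_{\rm pas}\le d$.

*Remark 2.2 (Noise and scalar rewards).* Exact answers make lower bounds stronger. A Gaussian experiment whose channels span $k$ dimensions can be simulated by querying each new direction once and adding artificial noise, however many samples it takes. Also, if $c^\pi=Bx^\pi$ for the occupancy vector $x^\pi$, then channel $a$ reports the value difference under the scalar Markov reward $B^\top a$. Observation rank thus counts the scalarizations that must be evaluated to compare two policies.

*Remark 2.3 (Attainable differences).* In an MDP with a convex occupancy set, the attainable differences contain a neighborhood of the origin in their span. Our lower bounds apply once $u$ is scaled so that all of $\Delta$ is attainable. For polyhedral $C$, the set $\Delta$ is exactly the difference set of a one-step MDP whose actions have the vertices of $\Delta/2$ as consequences.

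Throughout, $|\cdot|$ is the Euclidean norm, $\mu$ is standard Gaussian measure on $\mathbb R^d$, and $\mu_E$ is standard Gaussian measure on a subspace $E$. The symbols $c,c_1,c_2$ denote positive absolute constants, and $c$ may change from line to line.

## 3 Observation rank of an arbitrary welfare order

### 3.1 The universal lower bounds

**Theorem 3.1 (Observation rank).** *For every welfare order $(C,u)$ of dimension $d$ and every $0<\gamma\le1$,*
$$q_{\rm pas}(C,u,\gamma)\ge c\min\{d,\ \gamma^{-2}\},\qquad q_{\rm act}(C,u,\gamma)\ge c\min\{d,\ \sqrt{d/\gamma},\ \gamma^{-2}\}.$$

We deduce this from a statement about norms. Call a design an *$\varepsilon$-test* for a norm if it accepts each $x$ with $\|x\|\le1$, and rejects each $x$ with $e^\varepsilon\le\|x\|\le2$, with probability at least $2/3$. Any estimator of the norm with relative error $\varepsilon/3$ gives such a test when $\varepsilon\le 1/3$.

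**Theorem 3.2 (Testing an arbitrary norm).** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, and let $6/d\le\varepsilon\le1/3$. Every $\varepsilon$-test with $k$ channels satisfies*
$$k\ge\frac1{32\varepsilon^2+160\sqrt{\varepsilon/d}}.$$
*If the test is passive, then*
$$k\ge\frac1{32\varepsilon^2+48/d}.$$

*Proof of Theorem 3.1 from Theorem 3.2.* If $d<18$ or $\gamma>1/24$, both minima are bounded, and it suffices that the ranks are at least one. Otherwise set $\varepsilon:=\max\{8\gamma,6/d\}\le1/3$. For $\|x\|\le2$, define
$$z_\pm:=\tfrac14\big((1+4\gamma)u\pm x\big).$$
Both vectors lie in $\Delta$, and
$$\min\{\lambda(z_+),\lambda(z_-)\}=\tfrac14(1+4\gamma-\|x\|).$$
If $\|x\|\le1$, both scores are at least $\gamma$. If $\|x\|\ge e^\varepsilon\ge1+8\gamma$, one of them is at most $-\gamma$.

Given a welfare design with $q$ channels, run it nine times on each of $z_\pm$, and accept if both majorities accept. On an input in $\mathcal D_\gamma$, a majority errs with probability less than $1/6$. Each measurement of $z_\pm$ costs one measurement of $x$. We obtain an $\varepsilon$-test with $18q$ channels, which is passive if the original design is. Theorem 3.2 gives
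$$q_{\rm act}\ge\frac{c}{\gamma^2+\sqrt{\gamma/d}+1/d},\qquad q_{\rm pas}\ge\frac c{\gamma^2+1/d}.\qquad\square$$

### 3.2 A hard distribution for every convex body

To prove Theorem 3.2, we need a random vector close to the boundary of the unit ball whose small dilations are hard to detect. A uniform vector is close to the boundary, but for the cube, $O(1/\varepsilon)$ coordinates detect a dilation by $e^\varepsilon$. A Gaussian hides dilations better, but its norm need not be concentrated. We interpolate by conditioning a suitably chosen Gaussian on the body.

**Proposition 3.3 (Gaussian position).** *Let $0<\alpha\le1/2$. Every origin-symmetric convex body in $\mathbb R^d$ has an invertible linear image $K$ such that $X\sim\mu(\cdot\mid K)$ has the following properties.*

1. *For every $\tau\ge0$, $\ \mathbb P(X\in e^{-\tau}K)\le e^{-\alpha d\tau}$.*
2. *$\mathbb E XX^\top=(1-\alpha)I$.*
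3. *For every subspace $E$ of codimension $k$, where $1\le k<d$,*
$$\mu_E(K\cap E)\le e^{8\alpha k}\mu(K).$$

*Proof sketch.* Maximize $\mu(TK)/|\det T|^\alpha$ over invertible $T$. This is a Lagrangian form of the maximal Gaussian measure position of Bobkov [2011]. Extremality gives (1) and (2). For (3), we adapt the entropy argument by which Ball and Nguyen [2012] derive slicing bounds from a spectral gap. Extremality improves the entropy jump in that argument from $O(k)$ to $O(\alpha k)$. The full proof is in Appendix A. □

*Proof sketch of Theorem 3.2.* Take $\alpha=3/(\varepsilon d)$. By (1), an $\varepsilon$-test distinguishes $X$ from $e^{2\varepsilon}X$. Orthonormalize its channels, and let $Y\in\mathbb R^k$ be the answers on input $X$. Convexity and symmetry bound the relative entropy between the two transcripts by
$$4k\varepsilon^2+2\varepsilon\,(k-\mathbb E|Y|^2)_+ .$$
For a passive design, the deficit $k-\mathbb E|Y|^2$ equals $\alpha k$, by (2). For an active design, (3) bounds the density of $Y$ by $e^{8\alpha k}$ times the Gaussian density. This limits the deficit to $O(k\sqrt\alpha)$. The full proof is in Appendix B. □

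*Remark 3.4 (Where adaptivity enters).* In this argument, adaptivity only changes the deficit per channel from $\alpha$ to $O(\sqrt\alpha)$. The two sublinear regimes meet at $d^{2/3}$ channels. A similar balance produces the exponent $2/3$ for transitive monotone Boolean functions in O'Donnell et al. [2005].

**Takeaway.** At margin $1/d$, every welfare order requires a constant fraction of all channels, even with noiseless answers, randomization, and unlimited adaptivity.

## 4 Optimal designs and the rank law

Two classical methods match the lower bounds. The first is random projection [Alon et al., 1999].

**Proposition 4.1 (Lorentz order).** *For $C=\{(t,x):t\ge|x|\}$ and $u=(1,0)$, one has $q_{\rm pas}\le1+\lceil24\gamma^{-2}\rceil$.*

*Proof.* Here $\lambda(t,x)=t-|x|$, and $|x|\le1$ on $\Delta$. Measure $t$ and $m=\lceil24\gamma^{-2}\rceil$ independent standard Gaussian projections of $x$. Their mean square has expectation $|x|^2$ and variance $2|x|^4/m$. By Chebyshev's inequality, its square root is within $\gamma/2$ of $|x|$ with probability at least $2/3$. This determines the sign of $\lambda$. □

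The second is Krylov iteration from a random start [Kuczyński and Woźniakowski, 1992]. The *Loewner order* is $(\mathbb S^n_+,I)$, where $\mathbb S^n_+$ is the cone of positive semidefinite real symmetric $n\times n$ matrices. It arises when the consequences of a policy form an information matrix. Its score is the least eigenvalue, and its norm is the operator norm.

**Proposition 4.2 (Loewner order).** *One has $q_{\rm act}(\mathbb S_+^n,I,\gamma)\le n\lceil\gamma^{-1/2}\log(7\sqrt n)\rceil$.*

*Proof.* Let $m=\lceil\gamma^{-1/2}\log(7\sqrt n)\rceil$ and $p(x)=T_m(1-2x)$, where $T_m$ is the Chebyshev polynomial. Then $|p|\le1$ on $[0,1]$. For $x\le-\gamma$,
$$p(x)\ge\tfrac12(1+2\sqrt\gamma)^m\ge\tfrac12e^{m\sqrt\gamma}>3\sqrt n.$$
Draw a uniform unit vector $g$, and accept the input $Z$ if $|p(Z)g|\le1$. This takes $m$ matrix–vector products, each costing $n$ channels.

A positive semidefinite $Z\in\Delta$ is always accepted. If $Z$ has a unit eigenvector $v$ with eigenvalue at most $-\gamma$, it is rejected whenever $|v^\top g|\ge1/(3\sqrt n)$. This event has probability at least $2/3$. □

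Let $Q_{\rm pas}(d,\gamma)$ and $Q_{\rm act}(d,\gamma)$ be the smallest observation ranks among all welfare orders of dimension $d$.

**Theorem 4.3 (Rank law).** *For all $d\ge1$ and $0<\gamma\le1$,*
$$Q_{\rm pas}(d,\gamma)=\Theta\big(\min\{d,\gamma^{-2}\}\big),$$
$$c\min\{d,\sqrt{d/\gamma},\gamma^{-2}\}\le Q_{\rm act}(d,\gamma)\le c_1\min\{d,\sqrt{d/\gamma}\,\log(2d),\gamma^{-2}\}.$$
*The same holds if the minimum is restricted to polyhedral orders.*

*Proof.* The lower bounds are Theorem 3.1. Reading all coordinates gives the upper bound $d$, and Proposition 4.1 gives $O(\gamma^{-2})$. For the middle term, take the least $n$ with $n(n+1)/2\ge d$. Restrict the Loewner order to a $d$-dimensional subspace containing $I$, and apply Proposition 4.2.

To make any of these orders polyhedral, replace $S$ by a finite $\gamma/4$-net of $S$ in the dual norm. The new score and norm satisfy
$$|\lambda'(z)-\lambda(z)|\le\gamma\|z\|/4,\qquad \|z\|'\ge\|z\|/2.$$
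In particular, the new cone is pointed. If $z$ belongs to its margin class, then $z/2$ belongs to the old class $\mathcal D_{\gamma/4}$ and has the same label. So the old design at margin $\gamma/4$ applies. □

Up to constants, and the logarithm in the entries $\sqrt{d/\gamma}$, the fewest channels possible for any welfare order are as follows.

| Margin | Passive | Active |
|---|---|---|
| $\gamma\le d^{-1}$ | $d$ | $d$ |
| $d^{-1}\le\gamma\le d^{-1/2}$ | $d$ | $\sqrt{d/\gamma}$ |
| $d^{-1/2}\le\gamma\le d^{-1/3}$ | $\gamma^{-2}$ | $\sqrt{d/\gamma}$ |
| $d^{-1/3}\le\gamma\le1$ | $\gamma^{-2}$ | $\gamma^{-2}$ |

## 5 The Loewner order at every margin

For $\gamma\le n^{-2/3}$, Theorem 3.1 already shows that the better of Krylov iteration and reading all entries is optimal up to one logarithm. A separate direct-sum argument covers larger margins.

**Theorem 5.1 (Near-optimality of Krylov iteration).** *For $n\ge2$ and $0<\gamma\le1/80$,*
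$$c\min\Big\{n^2,\frac{n}{\sqrt\gamma\,\log n}\Big\}\le q_{\rm act}(\mathbb S_+^n,I,\gamma)\le c_1\min\Big\{n^2,\frac{n\log n}{\sqrt\gamma}\Big\}.$$
*For $\gamma\le n^{-2/3}$, the lower bound holds without its logarithm.*

*Proof sketch.* Use independent Gaussian diagonal blocks of size about $\gamma^{-3/2}\log n$. Dilating one block by $1+\Theta(\gamma)$ changes the label. Detecting this costs order $\gamma^{-2}$ channels per block, even when channels mix the blocks adaptively. The full proof is in Appendix C. □

A matrix–vector product consists of $n$ particular linear measurements. Theorem 5.1 shows that choosing all of them freely, one at a time, saves at most logarithmic factors. Lower bounds proved for matrix–vector products do not imply this.

## 6 Discussion and scope

The rank law gives the best trade-off between channels and margin that any welfare order can offer. A particular order may need more channels, and we do not give a formula for each one. One logarithmic factor remains open in the middle active regime. The polyhedral orders constructed in Theorem 4.3 can have exponentially many facets, and the upper bounds count exact measurements rather than noisy samples.

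Our proofs use linearity of the channels. It is open whether the active lower bound also holds for the number of bits exchanged by two parties who hold $c^\pi$ and $c^{\pi'}$ and may compute arbitrary functions of them.

## References

N. Alon, Y. Matias, and M. Szegedy. The space complexity of approximating the frequency moments. *J. Comput. Syst. Sci.*, 58, 1999.

T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6, 1955.

A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *SIAM J. Comput.*, 47, 2018.

K. Ball and V. H. Nguyen. Entropy jumps for isotropic log-concave random vectors and spectral gap. *Studia Math.*, 213, 2012.

J. Błasiok, V. Braverman, S. Chestnut, R. Krauthgamer, and L. Yang. Streaming symmetric norms via measure concentration. *STOC*, 2017.

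S. G. Bobkov. On Milman's ellipsoids and M-position of convex bodies. *Contemp. Math.*, 545, 2011.

H. J. Brascamp and E. H. Lieb. On extensions of the Brunn–Minkowski and Prékopa–Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. *J. Funct. Anal.*, 22, 1976.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[DRCO] Dimension reduction for comparison and optimization. arXiv:2612.42036, 2026.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. *NeurIPS*, 2023.

J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13, 1992.

M. Ledoux and B. Rider. Small deviations for beta ensembles. *Electron. J. Probab.*, 15, 2010.

Y. Li and D. P. Woodruff. Tight bounds for sketching the operator norm, Schatten norms, and subspace embeddings. *APPROX/RANDOM*, 2016.

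D. Needell, W. Swartworth, and D. P. Woodruff. Testing positive semidefiniteness using linear measurements. *FOCS*, 2022.

R. O'Donnell, M. Saks, O. Schramm, and R. Servedio. Every decision tree has an influential variable. *FOCS*, 2005.

A. Prékopa. On logarithmic concave measures and functions. *Acta Sci. Math. (Szeged)*, 34, 1973.

M. Saravanan. The feedback-operator theorem: Identifying welfare orders in reinforcement learning from world feedback. *ICML Workshop on Reinforcement Learning from World Feedback*, 2026.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

D. P. Woodruff. Optimal space lower bounds for all frequency moments. *SODA*, 2004.

## A Proof of the Gaussian position

### A.1 Published inequalities used

Write $\operatorname{Ent}$ for differential entropy. We use three results.

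**(F1)** Marginals of log-concave functions are log-concave [Prékopa, 1973].

**(F2)** If $Y$ has a log-concave density with respect to standard Gaussian measure, then $\operatorname{Var}f(Y)\le\mathbb E|\nabla f(Y)|^2$ for smooth $f$ [Brascamp and Lieb, 1976].

**(F3)** Let $Z$ be a centered log-concave random vector with identity covariance. Suppose $\kappa\operatorname{Var}f(Z)\le\mathbb E|\nabla f(Z)|^2$ for all smooth $f$. If $Z'$ is an independent copy and $G$ is standard Gaussian, then
$$\operatorname{Ent}\Big(\frac{Z+Z'}{\sqrt2}\Big)-\operatorname{Ent}(Z)\ge\frac\kappa8\big(\operatorname{Ent}(G)-\operatorname{Ent}(Z)\big)$$
[Ball and Nguyen, 2012, Theorem 1.1].

### A.2 The extremal position

Let $K_0$ be the given body, contained in the Euclidean ball of radius $R$. If $T$ has singular values $\sigma_i$, then $TK_0$ lies in an orthogonal box with half-sides $R\sigma_i$. Hence
$$\frac{\mu(TK_0)}{|\det T|^\alpha}\le\prod_{i=1}^d\min\{\sigma_i^{-\alpha},R\sigma_i^{1-\alpha}\}.$$
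Each factor is bounded and tends to zero as $\sigma_i\to0$ or $\sigma_i\to\infty$. The left side is positive and continuous, so it attains its maximum at an invertible $T_0$. With $K:=T_0K_0$,
$$\mu(TK)\le|\det T|^\alpha\mu(K)\qquad\text{for every invertible }T.\tag{A.1}$$

Taking $T=e^{-\tau}I$ proves Proposition 3.3(1).

For a unit vector $v$, substitute $T=\exp(t\,vv^\top)$ in
$$\mu(TK)=|\det T|\int_K(2\pi)^{-d/2}e^{-|Tx|^2/2}\,dx.$$
Equality holds in (A.1) at $t=0$, so the logarithmic derivatives of its two sides agree there. This gives $1-\mathbb E(v^\top X)^2=\alpha$ for every $v$, which is Proposition 3.3(2).

### A.3 The section bound

Fix $E$ of codimension $k$, put $F:=E^\perp$, and define
$$h_E(y):=\frac{\mu_E\{v\in E:\ y+v\in K\}}{\mu(K)},\qquad y\in F.\tag{A.2}$$
Write $h=h_E$. This function is bounded, even, and log-concave by (F1). Our goal is $\log h(0)\le8\alpha k$.

Applying (A.1) to the map that multiplies $F$ by $s>0$ and fixes $E$ gives
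$$\int h(y/s)\,d\mu_F(y)\le s^{\alpha k}.\tag{A.3}$$

Let $Y$ be the orthogonal projection of $X$ onto $F$. It has density $h$ with respect to $\mu_F$, mean zero, and covariance $(1-\alpha)I$. Put
$$D:=\operatorname{KL}(Y\,\|\,\mu_F)=\mathbb E\log h(Y),$$
which is finite because $h$ is bounded.

**Step 1: the entropy jump is small.** Let $Y'$ be an independent copy of $Y$, and let $W=(Y+Y')/\sqrt2$. Apply the variational inequality for relative entropy to the function $\log h(\cdot/\sqrt2)$. Concavity of $\log h$ and (A.3) give
$$\operatorname{KL}(W\,\|\,\mu_F)\ge\mathbb E\log h\Big(\frac{Y+Y'}2\Big)-\log\int h(y/\sqrt2)\,d\mu_F(y)\ge D-\frac{\alpha k\log2}2.$$
Since $W$ and $Y$ have the same second moments, this says
$$\operatorname{Ent}(W)-\operatorname{Ent}(Y)\le\frac{\alpha k\log2}{2}.$$

**Step 2: the marginal is close to Gaussian.** By (F2), the vector $Y/\sqrt{1-\alpha}$ satisfies the hypothesis of (F3) with $\kappa=1-\alpha\ge1/2$. Let $G_\alpha\sim\mathcal N(0,(1-\alpha)I)$ on $F$. Entropy differences are invariant under a common scaling, so Step 1 yields
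$$\operatorname{Ent}(G_\alpha)-\operatorname{Ent}(Y)\le8\alpha k\log2.$$
Since $-\alpha-\log(1-\alpha)\le\alpha^2\le\alpha/2$,
$$D=\operatorname{Ent}(G_\alpha)-\operatorname{Ent}(Y)+\frac k2\big(-\alpha-\log(1-\alpha)\big)\le\big(8\log2+\tfrac14\big)\alpha k.$$

**Step 3: from entropy to the central section.** Log-concavity gives $h(y/2)\ge\sqrt{h(0)h(y)}$. By (A.3) and Jensen's inequality,
$$2^{\alpha k}\ge\sqrt{h(0)}\int\sqrt h\,d\mu_F=\sqrt{h(0)}\;\mathbb E\,h(Y)^{-1/2}\ge\sqrt{h(0)}\,e^{-D/2}.$$
Therefore
$$\log h(0)\le\big(10\log2+\tfrac14\big)\alpha k\le8\alpha k.$$
This proves Proposition 3.3(3). □

## B Proof of the lower bound for norms

### B.1 Adaptive transcripts

Fix the seed of a design with $k\le d$ channels. Replace each channel by its normalized component orthogonal to the previous channels. If that component is zero, use a new orthogonal unit direction, chosen by a fixed measurable rule. The original answers are functions of the new ones, and a passive design stays passive. We may therefore assume that the channels are orthonormal.

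Each $y\in\mathbb R^k$ then determines channels $a_j=a_j(y_1,\dots,y_{j-1})$. Put
$$x(y):=\sum_{j=1}^ky_ja_j,\qquad E(y):=\{a_1,\dots,a_k\}^\perp.$$
The inputs with transcript $y$ form the affine subspace $x(y)+E(y)$. Let $\varphi_s$ be the density of $\mathcal N(0,s^2I_k)$.

**Lemma B.1 (Gaussian transcripts).** *On input $\mathcal N(0,s^2I_d)$, the transcript has density $\varphi_s$. Given transcript $y$, the input is distributed as $x(y)+sG$ with $G\sim\mu_{E(y)}$.*

*Proof.* Suppose that, given the first $j$ answers, the unexplored component is centered Gaussian with covariance $s^2I$ on $\{a_1,\dots,a_j\}^\perp$. The next channel is a unit vector in this subspace, determined by those answers. Its answer is therefore $\mathcal N(0,s^2)$ and is independent of the component that remains. Induction on $j$ proves both claims. □

### B.2 Dilation and the variance deficit

Let $K$ and $X$ be as in Proposition 3.3, and let $1\le k<d$. Write $p_s$ for the density of the transcript on input $sX$, and define
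$$\theta:=k-\int|y|^2p_1(y)\,dy.$$

**Lemma B.2 (Cost of a dilation).** *For $t\ge0$,*
$$\operatorname{KL}(p_1\,\|\,p_{e^t})\le kt^2+t\,\theta_+.$$

*Proof.* The vector $sX$ is $\mathcal N(0,s^2I_d)$ conditioned on $sK$. Lemma B.1 and (A.2) give
$$p_s(y)=\varphi_s(y)\,h_{E(y)}\big(x(y)/s\big).\tag{B.1}$$
An even log-concave function is nonincreasing along rays from the origin. Thus, for $s\ge1$,
$$h_E(x)\le h_E(x/s)\le h_E(0),\tag{B.2}$$
which is the inequality of Anderson [1955]. Wherever $p_1(y)>0$, it follows that
$$\log\frac{p_1(y)}{p_{e^t}(y)}\le\log\frac{\varphi_1(y)}{\varphi_{e^t}(y)}=kt-\frac{1-e^{-2t}}2|y|^2.$$
Integrate against $p_1$ and use $t-t^2\le(1-e^{-2t})/2\le t$. □

**Lemma B.3 (Variance deficit).** *A passive design has $\theta=\alpha k$. Every design has $\theta\le2k\sqrt{8\alpha}$.*

*Proof.* The passive statement follows from Proposition 3.3(2).

In general, (B.1), (B.2), and Proposition 3.3(3) give $p_1\le e^{8\alpha k}\varphi_1$ pointwise. Here it is essential that the section bound holds for every subspace, since $E(y)$ depends on the answers. For $\beta>0$, Jensen's inequality gives
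$$e^{\beta\theta}\le\int e^{\beta(k-|y|^2)}p_1(y)\,dy\le e^{8\alpha k+\beta k}(1+2\beta)^{-k/2}\le e^{8\alpha k+k\beta^2}.$$
Take $\beta=\sqrt{8\alpha}$. □

### B.3 Full proof of Theorem 3.2

Both claimed bounds are smaller than $d$, and a test needs at least one channel. So assume $1\le k<d$.

Set $\alpha:=3/(\varepsilon d)\le1/2$. An invertible linear change of coordinates preserves the number of channels and passivity. We may therefore assume that the unit ball is the body $K$ of Proposition 3.3.

On input $X\in K$, the test accepts with probability at least $2/3$. On input $e^{2\varepsilon}X$, the norm is at most $e^{2/3}<2$. By Proposition 3.3(1), it is at least $e^\varepsilon$ except with probability $e^{-3}$. Acceptance then has probability at most $1/3+e^{-3}$.

The two acceptance probabilities differ by more than $1/4$. Hence this also holds for some fixed seed, and for that seed Pinsker's inequality gives
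$$\operatorname{KL}(p_1\,\|\,p_{e^{2\varepsilon}})\ge\tfrac18.$$
By Lemmas B.2 and B.3,
$$\frac18\le4k\varepsilon^2+4k\varepsilon\sqrt{\frac{24}{\varepsilon d}}\le k\Big(4\varepsilon^2+20\sqrt{\varepsilon/d}\Big).$$
For a passive design, the same lemmas give
$$\frac18\le4k\varepsilon^2+2\varepsilon\alpha k=k\Big(4\varepsilon^2+\frac6d\Big).$$
Rearranging proves both assertions. □

## C Proof of the Loewner theorem

### C.1 Dilating one of many Gaussian blocks

**Lemma C.1 (Direct sum).** *Let $P_1,\dots,P_N$ be orthogonal projections summing to the identity, and let $\rho>0$. For a deterministic active design with $k$ channels, let $\mathsf P_0$ and $\mathsf P_i$ be the transcript laws on inputs $\mathcal N(0,I)$ and $\mathcal N(0,I+\rho P_i)$. Then*
$$\sum_{i=1}^N\operatorname{KL}(\mathsf P_0\,\|\,\mathsf P_i)\le\rho^2k/2.$$

*Proof.* By data processing, we may assume that $k$ is at most the dimension and that the channels are orthonormal. Let $A(y)$ have the channels as its rows, and put $B_i(y):=A(y)P_iA(y)^\top$. Each $B_i$ has eigenvalues in $[0,1]$, and $\sum_iB_i=I_k$.

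The likelihood ratio of the transcript is the conditional expectation, under the null law, of the likelihood ratio of the input. By Lemma B.1, its value at $y$ is the same as for the passive design with the fixed matrix $A(y)$. Thus the density of $\mathsf P_i$ at $y$ equals that of $\mathcal N(0,I+\rho B_i(y))$ at $y$. Consequently,
$$\begin{aligned}
2\log\frac{d\mathsf P_0}{d\mathsf P_i}(y)&=\log\det(I+\rho B_i)-y^\top\big(I-(I+\rho B_i)^{-1}\big)y\\
&\le\rho\operatorname{tr}B_i-\frac{\rho}{1+\rho}\,y^\top B_iy.
\end{aligned}$$
The sum of the right sides over $i$ is $\rho k-\rho|y|^2/(1+\rho)$. Its expectation under $\mathsf P_0$ is $\rho^2k/(1+\rho)$. □

### C.2 Full proof of Theorem 5.1

The upper bound follows from Proposition 4.2 and from reading all entries. For $\gamma\le n^{-2/3}$, the lower bound without the logarithm is Theorem 3.1 with $d=n(n+1)/2$.

For the general lower bound, let $H$ be an $m\times m$ real symmetric Gaussian matrix with density proportional to $e^{-\operatorname{tr}H^2/4}$. Ledoux and Rider [2010, Theorem 1] show that, for an absolute constant $L$ and all $0<\varepsilon\le1$,
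$$\begin{aligned}
\mathbb P\big(\lambda_{\max}(H)\ge2\sqrt m(1+\varepsilon)\big)&\le Le^{-m\varepsilon^{3/2}/L},\\
\mathbb P\big(\lambda_{\max}(H)\le2\sqrt m(1-\varepsilon)\big)&\le Le^{-m^2\varepsilon^3/L}.
\end{aligned}\tag{C.1}$$

Set $\varepsilon:=4\gamma\le1/20$ and $m:=\lceil c_2\varepsilon^{-3/2}\log n\rceil$, with $c_2$ sufficiently large. If $m>n$, then $\gamma^{-2}\ge cn/(\sqrt\gamma\log n)$, and Theorem 3.1 gives the claim.

Otherwise put $N:=\lfloor n/m\rfloor$, and take independent copies $H_1,\dots,H_N$ of $H$. By (C.1), the symmetry $H\mapsto-H$, and a union bound, with probability at least $0.99$,
$$1-\varepsilon\le\frac{\lambda_{\max}(H_i)}{2\sqrt m}\le\frac{\|H_i\|_{\rm op}}{2\sqrt m}\le1+\varepsilon\qquad\text{for all }i.\tag{C.2}$$
Let $W_0:=\operatorname{diag}(H_1,\dots,H_N,0)/(2\sqrt m)$, of size $n\times n$. Obtain $W_i$ from $W_0$ by multiplying block $i$ by $1+6\varepsilon$, and define
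$$Z_i:=\tfrac14\big((1+2\varepsilon)I-W_i\big),\qquad 0\le i\le N.$$
On (C.2), every $Z_i$ has operator norm at most one, and $\lambda_{\min}(Z_0)\ge\gamma$. Since $(1+6\varepsilon)(1-\varepsilon)\ge1+4\varepsilon$, we also have $\lambda_{\min}(Z_i)\le-\gamma$ for $i\ge1$.

A correct design therefore accepts $Z_0$ and each $Z_i$ with probabilities differing by more than $1/4$. By Pinsker's inequality, the relative entropy of the corresponding transcripts, averaged over the seed, is at least $1/8$.

The matrix $W_0$ is a scaled standard Gaussian in the space of block-diagonal symmetric matrices with the Frobenius inner product. Lemma C.1 applies for each seed, with $\rho=(1+6\varepsilon)^2-1\le14\varepsilon$. Averaging gives $N/8\le\rho^2k/2$, and hence
$$k\ge\frac{N}{4\rho^2}\ge\frac{cn}{m\varepsilon^2}\ge\frac{cn}{\sqrt\gamma\,\log n}.\qquad\square$$
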